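# Wigner and Wishart Ensembles for graphical models: arbitrary graphs and small scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakashima and Graczyk found the macroscopic eigenvalue distributions of Wigner and Wishart matrices on growing daisy graphs. We extend their limit theorems to arbitrary graphs and to every scale that is large compared with one entry. The entries are real, independent, centered and normalized, with bounded fourth moments. At height $\eta\ge\eta_0$, the Dyson equation gives the mean Stieltjes transform of the eigenvalues (of the singular values in the Wishart case) with relative error $C\eta^{-2}$. The constants depend only on the moment bound. For homogeneous graphs we solve this equation by a scalar recursion. Started from the exact mean spectra of small blocks, the recursion also describes the eigenvalues of order one, provided in the Wishart case that all multiplicities are positive. Under this proviso, and for i.i.d. entries, we resolve the atoms at 0 of the daisy ensembles into explicit laws.

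## 1. Introduction

This paper studies the eigenvalues of Wigner and covariance matrices attached to a graphical model, without prescribing the shape of the graph or a macroscopic normalization.

In a Gaussian graphical model, the precision matrix vanishes off the edges of a graph. Wishart laws on the resulting cones were constructed by Letac and Massam (2007) and Graczyk and Ishi (2014). Their spectral theory was begun by Nakashima and Graczyk (2020), cited below as [NG]. They treated daisy graphs, where a clique of $a\sim cn$ vertices is joined to $n-a$ isolated petals. Assuming four moments, they described the limit law of the Wigner matrix $U/\sqrt n$ by a cubic equation, and that of the Wishart matrix $X/n$ by Lambert–Tsallis functions. These laws have atoms at 0, of mass $[1-2c]_+$ and at least $1-c$ respectively. Thus a positive fraction of the spectrum may remain undescribed.

At the macroscopic scale, general variance profiles are well understood (Hachem, Loubaton and Najim, 2007; Zhu, 2020). Dilations of a fixed Young diagram have been solved by Bisi, Cunden, Hartarsky and Wagner (2026), following Bisi and Cunden (2024). Krüger and Renfrew (2021) classified the singularities at 0 of the limit laws of block profiles.

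Below that scale, the estimates we know of depend on the geometry. The local laws of Ajanki, Erdős and Krüger (2017) and Alt, Erdős and Krüger (2017) reach much finer resolution than ours. However, they need dense, well connected profiles and high moments, and the former needs a bounded solution of the Dyson equation. Huang, Ye, Laha and Austern (2026) adapt such laws to spectral parameters near 0. For Gaussian entries and maximal degree $\Delta$, Bandeira, Boedihardjo and van Handel (2023) obtain a resolvent error of order $\Delta\eta^{-5}$, which is informative for $\eta\gg\Delta^{1/4}$. Dimension-free relative errors were obtained by Cheng and Montanari (2024) for identically distributed samples.

Our main results are in Sections 4 and 5. They need no more moments than [NG].

* **Arbitrary graphs.** Theorems 4.1 and 5.1 give the spectrum at all large scales, with constants independent of the graph, its size and its degrees. The error in the Stieltjes transform is relative, so it also controls parts of the spectrum of vanishing mass.
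* **Homogeneous graphs.** Theorems 4.2 and 5.2 compute the approximating law by a scalar recursion. They also reach the non-universal scale of order one, assuming positive multiplicities in the Wishart case. Young diagrams are the Wishart case of a tree without branching.
* **Daisy graphs.** For i.i.d. entries, Corollaries 4.4 and 5.3 identify the laws inside the atoms of [NG], again for positive multiplicities. Corollary 4.4 also counts the small eigenvalues when $a=n/2$.

We do not treat scales tending to zero, nor the scale of order one on non-homogeneous graphs.

The tools are in Section 3. Theorem 3.1 is a quantitative variance profile theorem. It uses the hyperbolic metric as in Helton, Rashid Far and Speicher (2007) and Ajanki, Erdős and Krüger (2019). It also uses Lindeberg's method (Chatterjee, 2006) with the interpolation of Knowles and Yin (2017). Its variance bound is of the type found for Wigner matrices by Shcherbina (2011). The degrees disappear because the cost of replacing an entry is bounded by off-diagonal resolvent entries at the same position. Lemma 3.3 then shows that errors are not amplified along a tree, whatever its depth.

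## 2. Preliminaries

For a symmetric matrix $Y$, let $\mu_Y$ be its empirical eigenvalue distribution and $Y_B$ its principal submatrix on $B$. We write $S_\mu(z)=\int(x-z)^{-1}\mu(dx)$, $S_Y=S_{\mu_Y}$ and $\eta=\operatorname{Im}z$. A number $M\ge3$ is fixed. **The constants $C,\eta_0,y_0$ depend only on $M$.**

### 2.1. Graphical models and homogeneous graphs

Let $G$ be a graph on a set $V$ of $n$ vertices. The space $\mathcal U_G$ consists of the real symmetric matrices whose off-diagonal entries vanish outside the edges.

We call $G$ *homogeneous* if $V$ is a rooted forest and two vertices are adjacent exactly when one is an ancestor of the other (cf. Letac and Massam, 2007). Let $T_v$ consist of $v$ and its descendants, and put $n_v=|T_v|$. A set $A\subset V$ is *ancestral* if it contains all ancestors of its elements. We set
$$\mathcal E(A)=\frac1n\sum_{v\in A}\frac{\log(1+n_v)}{\sqrt{n_v}}.$$

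The daisy graph $D(a,b,d)$ has a central clique of size $a$, joined to $b$ disjoint cliques (petals) of size $d$. Its tree is a path of $a$ vertices with $b$ paths attached to the last one. The main theorems of [NG] concern $d=1$.

### 2.2. Wigner and quadratic Wishart matrices in $\mathcal U_G$

A *Wigner matrix on $G$* is a random $U\in\mathcal U_G$ with independent centered entries $(u_{ij})_{i\le j}$. We require $\mathbb Eu_{ij}^2=1$ and $\mathbb Eu_{ij}^4\le M$ on the edges, and $\mathbb Eu_{ii}^2\le M$.

Let $V_1,\dots,V_N$ be cliques of $G$, possibly repeated. Let $\xi$ be an $n\times N$ real matrix with independent centered entries. Suppose that $\xi_{i\ell}=0$ for $i\notin V_\ell$, and that $\mathbb E\xi_{i\ell}^2=1$ and $\mathbb E\xi_{i\ell}^4\le M$ otherwise. Then $X=\xi\,{}^t\xi\in\mathcal U_G$ is a *Wishart matrix on $G$*.

On a homogeneous graph, the ensemble with *multiplicities* $(k_v)$ has $k_v$ columns attached to each vertex $v$. These are supported on $v$ and its ancestors. The ensembles of [NG] have $k_v=m_1$ in the center and $k_v=m_1+m_2$ on the petals.

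### 2.3. The Dyson equation of a variance profile

Let $I$ be finite and $s_{ij}=s_{ji}\ge0$. For $z\in\mathbb C^+$, the system
$$-\frac1{m_i}=z+\sum_{j\in I}s_{ij}m_j\qquad(i\in I)\tag{2.1}$$
has a unique solution in $(\mathbb C^+)^I$. Each $m_i(z)$ is the Stieltjes transform of a symmetric probability measure (Ajanki, Erdős and Krüger, 2019, Theorem 2.1). It is therefore an average of functions $z/(x^2-z^2)$, and so
$$|\operatorname{Re}m_i|\le\frac{|\operatorname{Re}z|}{\eta}\operatorname{Im}m_i.\tag{2.2}$$
Both arguments in the next lemma come from the same memoir.

**Lemma 2.1.**
(i) *For $J\subset I$ we have $|z|\sum_{i\in J}|m_i|\le2\sqrt{|I||J|}$.*

(ii) *Suppose $\tilde m\in(\mathbb C^+)^I$ satisfies $-1/\tilde m_i=\zeta_i+\sum_js_{ij}\tilde m_j$, where $|\zeta_i-z|\le\delta\eta$ and $\delta\le1/2$. Then $|\tilde m_i-m_i|\le3\delta\operatorname{Im}m_i$ for all $i$.*

*Proof.* (i) Put $L_{ij}=|m_i|s_{ij}|m_j|$ and $f_i=\operatorname{Im}m_i/|m_i|>0$. The imaginary part of (2.1) gives $Lf\le f$, so $\|L\|\le1$ by Schur's test. Now sum $|zm_i|\le1+\sum_jL_{ij}$ over $J$.

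(ii) The quantity $\varrho(u,v)=|u-v|/\sqrt{\operatorname{Im}u\operatorname{Im}v}$ is invariant under $u\mapsto-1/u$. Let $\Lambda=\max_j\varrho(\tilde m_j,m_j)$ be attained at $i$. Put $p=\sqrt{\eta\operatorname{Im}\zeta_i}$ and $q=\sum_js_{ij}\sqrt{\operatorname{Im}\tilde m_j\operatorname{Im}m_j}$. The two equations and Cauchy–Schwarz give
$$\Lambda\le\frac{p\,\varrho(\zeta_i,z)+q\Lambda}{p+q}.$$
Hence $\Lambda\le\varrho(\zeta_i,z)\le\sqrt2\,\delta$. The ratio $r=|\tilde m_j-m_j|/\operatorname{Im}m_j$ satisfies $r^2\le\Lambda^2(1+r)$, so $r\le2\Lambda\le3\delta$. ∎

For the resolvent $R$ of a real symmetric matrix, we shall often use
$$\sum_j|R_{ij}|^2=\frac{\operatorname{Im}R_{ii}}\eta,\qquad\sum_j|(R^2)_{ij}|^2\le\frac{\operatorname{Im}R_{ii}}{\eta^3}.\tag{2.3}$$

## 3. Resolvent method without dependence on the graph

### 3.1. A variance profile theorem with relative error

Let $0\le s_{ij}\le1$. Let $H=(h_{ij})_{i,j\in I}$ be real symmetric, with independent centered entries on and above the diagonal, and suppose
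$$\mathbb Eh_{ij}^2=s_{ij},\quad\mathbb Eh_{ij}^4\le Ms_{ij}\quad(i\ne j),\qquad\mathbb Eh_{ii}^2\le M.\tag{3.1}$$
Let either $J=I$, or $J$ be a nonempty set such that $H$ and $(s_{ij})$ vanish on $J\times J$ and $J^c\times J^c$. Put
$$R=(H-z)^{-1},\qquad g=\sum_{i\in J}R_{ii},\qquad\Sigma=\sum_{i\in J}m_i.$$

**Theorem 3.1.** *For every $z$ with $\eta\ge\eta_0$,*
$$|\mathbb Eg-\Sigma|\le C\eta^{-2}\operatorname{Im}\Sigma,\qquad\operatorname{Var}g\le C\eta^{-3}\operatorname{Im}\Sigma.\tag{3.2}$$
*Let $\mu,\mu'$ be the probability measures with Stieltjes transforms $\mathbb Eg/|J|$ and $\Sigma/|J|$. Then for $x\neq0$,*
$$|\mu(-\infty,x]-\mu'(-\infty,x]|\le\frac{C}{|x|}\sqrt{|I|/|J|}.\tag{3.3}$$

We take $\eta_0$ so large that $C\eta_0^{-2}\le1/2$ in (3.2).

**Remark 3.2.** The order $\eta^{-2}$ is optimal. Take a star with $N$ edges carrying random signs, zero diagonal, and let $J$ be its center. Then $g=z/(N-z^2)$ and $-1/\Sigma=z-N/(z+\Sigma)$. At $z=\sqrt N+\mathrm i\eta$, as $N\to\infty$, we get $g\to\mathrm i/(2\eta)$ and $\Sigma\to\mathrm i(\sqrt{\eta^2+1}-\eta)$. For large $\eta$ their relative difference is asymptotic to $1/(4\eta^2)$.

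*Proof of Theorem 3.1.* **Step 1: Gaussian entries with zero diagonal.** Fix $i$. Let $\tilde R$ be the resolvent with row and column $i$ removed, padded with zeros. Let $x$ be the $i$-th column of $H$, and $D=\operatorname{diag}(s_{ij})_j$. Schur's formula gives
$$-1/R_{ii}=W:=z+{}^tx\tilde Rx,\qquad\operatorname{Im}W\ge\eta.$$
Put $w=\mathbb EW$ and $b=\operatorname{Im}w\ge\eta$. Since $R_{jj}-\tilde R_{jj}=R_{ij}^2/R_{ii}$, (2.3) gives
$$\Big|w-z-\sum_js_{ij}\mathbb ER_{jj}\Big|\le1/\eta.\tag{3.4}$$

Write $Y=W-w=Y_1+Y_2$, where $Y_2=\operatorname{tr}D\tilde R-\mathbb E\operatorname{tr}D\tilde R$. Let $\beta=\operatorname{Im}\operatorname{tr}D\tilde R=\eta\|\tilde RD^{1/2}\|_{HS}^2$. As a function of standard Gaussian variables, $Y_2$ satisfies
$$|\nabla Y_2|^2\le2\|\tilde RD\tilde R\|_{HS}^2\le2\beta/\eta^3.$$
We use the Gaussian Poincaré inequality $\mathbb E|f-\mathbb Ef|^p\le C\,\mathbb E|\nabla f|^p$ for $p=2,4$ (Pisier, 1986). The case $p=2$ gives $\mathbb E\beta^2\le Cb^2$. The case $p=4$ then gives $\mathbb E|Y_2|^4\le Cb^2/\eta^6$.

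Given $\tilde R$, the variable $Y_1$ is a centered Gaussian quadratic form. Its fourth moment is at most $C\|D^{1/2}\tilde RD^{1/2}\|_{HS}^4\le C\beta^2/\eta^2$. Therefore $\mathbb E|Y|^4\le Cb^2/\eta^2$. Splitting according to whether $|Y|\le b/2$, we get
$$\mathbb E\frac{|Y|^2}{|W|}\le\frac2b\,\mathbb E|Y|^2+\frac4{\eta b^2}\,\mathbb E|Y|^4\le\frac C\eta.$$
Now $\mathbb EW^{-1}=w^{-1}+w^{-2}\mathbb E(Y^2/W)$. For large $\eta$ it follows that $|-1/\mathbb ER_{ii}-w|\le C/\eta$. By (3.4), Lemma 2.1(ii) applies to $\tilde m_i=\mathbb ER_{ii}$ with $\delta=C\eta^{-2}$. This proves the first bound in (3.2) in the present case.

**Step 2: one entry.** Freeze all entries except $h_{ij}=h_{ji}=t$. Write $R(t)$ for the resolvent, $R=R(0)$ and $f(t)=\operatorname{tr}R(t)$. Let $h,h',h''$ be centered variables satisfying (3.1) at this position. Put
$$D_{ij}=\mathbb E\big(|(R(h)^2)_{ij}|^2+\eta^{-2}|R_{ij}(h)|^2\big)\quad(i\ne j),\qquad D_{ii}=\eta^{-3}\,\mathbb E\operatorname{Im}R_{ii}(h).$$
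We claim that
$$|\mathbb Ef(h')-\mathbb Ef(h'')|\le C\eta D_{ij},\qquad\operatorname{Var}f(h)\le CD_{ij}.\tag{3.5}$$
Let $K=2\sqrt M$ and $\eta\ge8K$. Note that $\mathbb P(|h|\le K)\ge3/4$.

If $i=j$, then
$$f(t)-f(0)=-t(R(t)R)_{ii}=-t(R^2)_{ii}+t^2(R^2)_{ii}R_{ii}(t).$$
By (2.3), the two left sides of (3.5) are at most $C\eta^{-2}\operatorname{Im}R_{ii}$ and $C\eta^{-3}\operatorname{Im}R_{ii}$. For $|t|\le K$ we have $\operatorname{Im}R_{ii}(t)=\operatorname{Im}R_{ii}/|1+tR_{ii}|^2\ge\frac12\operatorname{Im}R_{ii}$. This proves (3.5).

Now let $i\ne j$. Put $s=s_{ij}$, $p=R_{ij}$ and $q=R_{ii}R_{jj}\neq0$. Let $p',q'$ be their derivatives in $z$. By (2.3), $|q'|\le2|q|/\eta$. The ratio of the characteristic polynomials at $t$ and at $0$ is $P=(1+tp)^2-t^2q$. Logarithmic differentiation gives
$$f(t)-f(0)=-\partial_zP/P,\qquad P\,R_{ij}(t)=p+t(p^2-q).\tag{3.6}$$
For real $t$ the perturbation has rank at most two, so $|f(t)-f(0)|\le2\pi/\eta$.

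We first prove
$$s\big(|p'|^2+\eta^{-2}(|p|^2+|q|^2)\big)\le CD_{ij}.\tag{3.7}$$
With $r=p^2-q$ we have $\mathbb E|p+hr|^2=|p|^2+s|r|^2$. The event $|h|>K$ contributes at most $2(|p|^2+Ms|r|^2)/K^2$, which is at most half of this. Since $|P|\le3/2$ for $|t|\le K$, we obtain
$$\mathbb E|R_{ij}(h)|^2\ge\tfrac29\big(|p|^2+s|r|^2\big).$$
As $|q|^2\le2|r|^2+2|p|^2$, this bounds the terms with $p$ and $q$ in (3.7). Differentiating the second identity of (3.6) in $z$ gives, for real $|t|\le K$,
$$\tfrac34|p'|\le|(1+2tp)p'|\le C\big(|(R(t)^2)_{ij}|+\eta^{-1}|R_{ij}(t)|+\eta^{-1}|q|\big).$$
Square this, integrate over $\{|h|\le K\}$ and multiply by $s\le1$. This completes (3.7).

Next expand $f(t)=\sum_l c_lt^l$. Put $\epsilon=(|p|^2+|q|)^{1/2}\le1$ and $B=|p'|/\epsilon+1/\eta$. On the complex disc $|t|\le1/(4\epsilon)$ we have $|P|\ge1/2$ and $|f(t)-f(0)|\le CB$. Hence, for $k\in\{1,3\}$ and **all** real $t$,
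$$\Big|f(t)-\sum_{l\le k}c_lt^l\Big|\le CB(\epsilon|t|)^{k+1}.\tag{3.8}$$
For $\epsilon|t|\le1/8$ this is Cauchy's estimate. Otherwise we bound each term separately, using $|f(t)-f(0)|\le2\pi B$.

By (3.6), $c_1=-2p'$ and $c_3=-2(p^2p'+qp'+pq')$. The variables $h',h''$ share two moments, and their third and fourth absolute moments are at most $Ms$. Thus (3.8) gives
$$|\mathbb Ef(h')-\mathbb Ef(h'')|\le Cs\Big(\epsilon^2|p'|+\frac{|pq|+\epsilon^4}\eta\Big),\qquad\mathbb E|f(h)-f(0)|^2\le Cs\Big(|p'|^2+\frac{\epsilon^4}{\eta^2}\Big).$$
We have $\epsilon^4\le2(|p|^2+|q|^2)$ and $2\epsilon^2|p'|\le\eta|p'|^2+\epsilon^4/\eta$. So (3.5) follows from (3.7).

**Step 3: all entries.** Let $H^\tau$, $0\le\tau\le1$, have independent entries. The law of each is the mixture, with weights $\tau$ and $1-\tau$, of its law in $H$ and its law in Step 1. These matrices satisfy (3.1).

Every nonzero entry has an index in $J$. Summing over these entries, (2.3) gives
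$$\sum\mathbb ED_{ij}\le3\eta^{-3}\operatorname{Im}\varphi(\tau),\qquad\varphi(\tau):=\mathbb Eg(H^\tau).$$
Moreover, $\operatorname{tr}R$ equals $g$ if $J=I$, and $2g-(|J^c|-|J|)/z$ otherwise. The derivative of $\mathbb E\operatorname{tr}R$ in $\tau$ is the sum of the expected one-entry differences in (3.5). Hence $|\varphi'|\le C\eta^{-2}\operatorname{Im}\varphi$. Gronwall's lemma and Step 1 prove the first bound in (3.2). The second follows from (3.5) and the Efron–Stein inequality.

**Step 4: distribution functions.** Put $L=\sqrt{|I|/|J|}/|x|$. By Lemma 2.1(i) and (3.2), on the half-line $x+\mathrm i[\eta_0,\infty)$ we have $|S_\mu|+|S_{\mu'}|\le CL$ and $|S_\mu-S_{\mu'}|\le CL\eta^{-2}$. For $y\ge\eta_0$ it follows that
$$\Big|\int\arctan\frac{t-x}y\,(\mu-\mu')(dt)\Big|=\Big|\operatorname{Re}\int_y^\infty(S_\mu-S_{\mu'})(x+\mathrm i\eta)\,d\eta\Big|\le CL.$$
We also have
$$\Big|\mathbf 1_{u\le0}-\frac12+\frac{2\arctan u-\arctan(u/2)}\pi\Big|\le\frac C{1+u^2}.$$
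With $u=(t-x)/\eta_0$, the integral of the right side against $\mu+\mu'$ is $C\eta_0\operatorname{Im}(S_\mu+S_{\mu'})(x+\mathrm i\eta_0)\le CL$. This proves (3.3). ∎

### 3.2. Adding a root

Let $\Gamma=\{z:|\operatorname{Re}z|\le\operatorname{Im}z\}$. For $y\ge1$, let $\Omega=\Omega_y$ be the interior of $\mathrm iy+\Gamma$. Let $\mathcal F$ be the convex set of holomorphic maps $F:\Omega\to\mathrm i+\Gamma$.

For $F\in\mathcal F$ and $z\in\Omega$, the map $\omega\mapsto z-1/F(\omega)$ sends $\Omega$ into its compact subset $z+\{u\in\Gamma:|u|\le1\}$. By the Schwarz lemma it has a unique fixed point $\omega(z)$, and $|F'/F^2|<1$ there. So $\omega$ is holomorphic, and we define $QF\in\mathcal F$ by
$$QF(z)=F(\omega),\qquad\omega=z-1/F(\omega).\tag{3.9}$$
By uniqueness, this definition is compatible with increasing $y$. Equation (3.9) is the classical subordination equation of Marchenko and Pastur (1967) and Biane (1997). Differentiating it gives
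$$\omega'\cdot\big(1-F'(\omega)/F(\omega)^2\big)=1.\tag{3.10}$$

For $\delta$ holomorphic on $\Omega$, let $\|\delta\|$ be the infimum of $\sup_\Omega|P|$ over the primitives $P$ of $\delta$. This is subadditive, and Cauchy's estimate gives
$$|\delta(2\mathrm iy)|\le2\|\delta\|/y.\tag{3.11}$$

**Lemma 3.3.**
(i) *For $F_0,F_1\in\mathcal F$ we have $\|QF_1-QF_0\|\le\|F_1-F_0\|$.*

(ii) *Let $W$ be a random holomorphic self-map of $\mathbb C^+$. Suppose its mean $F$ is holomorphic on $\mathbb C^+$ and restricts to an element of $\mathcal F$. Suppose also that $\operatorname{Im}W\ge1$ and $\operatorname{Var}W\le C|F|/\eta$ on $\Omega$. Then*
$$\|F-\mathbb E(W'/W)-QF\|\le C\sup_{z\in\Omega}\frac{1+\log|F(z)|}{\eta\,|F(z)|}.$$

*Proof.* (i) Put $\delta=F_1-F_0$ and $F_\tau=F_0+\tau\delta$, with fixed points $\omega_\tau$. Implicit differentiation and (3.10) give $\partial_\tau QF_\tau=\delta(\omega_\tau)\,\omega_\tau'$. If $P$ is a primitive of $\delta$, then $\int_0^1P(\omega_\tau(z))\,d\tau$ is thus a primitive of $QF_1-QF_0$. It is bounded by $\sup_\Omega|P|$.

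(ii) By (3.10) and $(\omega-z)F(\omega)=-1$, a primitive of the function in question is
$$\big[\log F(\omega)-\log F(z)\big]-\int_z^\omega(F(u)-F(\omega))\,du+\big[\log F(z)-\mathbb E\log W(z)\big].$$
The Schwarz–Pick lemma gives $|F'/F|\le1/\eta$ and $|W'/W|\le1/\eta$. The latter justifies differentiating the expectation.

Put $r=|\omega-z|=1/|F(\omega)|\le1$. On the segment $[z,\omega]$, $\log F$ varies by at most $r/\eta\le1$. Hence $r\le e/|F(z)|$ and $|F(u)-F(\omega)|\le2/\eta$. The first two terms are therefore at most $C/(\eta|F(z)|)$.

For the third, put $Y=W(z)-F(z)$. Then
$$|\log W-\log F-Y/F|\le C(1+\log|F|)\,|Y/F|^2.$$
For $|Y|\le|F|/2$ this is Taylor's formula. Otherwise it follows from $1\le|W|\le|F|+|Y|$. Taking expectations finishes the proof. ∎

## 4. Wigner Ensembles of graphical models

In (2.1), take $s_{ij}=1$ if $i=j$ or $\{i,j\}$ is an edge, and $s_{ij}=0$ otherwise. Let $\mu_G$ be the probability measure with Stieltjes transform $S_G=\frac1n\sum_im_i$.

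**Theorem 4.1.** *Let $U$ be a Wigner matrix on any graph $G$ with $n\ge2$ vertices. For $\eta\ge\eta_0$,*
$$|\mathbb ES_U(z)-S_G(z)|\le\frac C{\eta^2}\operatorname{Im}S_G(z),\qquad\operatorname{Var}S_U(z)\le\frac C{n\eta^3}\operatorname{Im}S_G(z).$$
*With probability at least $1-4n^{-3}$, simultaneously for all $x\ne0$,*
$$|\mu_U(-\infty,x]-\mu_G(-\infty,x]|\le C\Big(\frac1{|x|}+\sqrt{\frac{\log n}n}\Big).$$

Thus, for any sequence of graphs and any scales $s_n\to\infty$, the measures $\mu_U$ and $\mu_G$ rescaled by $s_n$ almost surely have the same vague limits.

*Proof.* Apply Theorem 3.1 with $J=V$. It remains to compare $\mathcal N(x)=n\mu_U(-\infty,x]$ with its mean.

Changing one of the independent vectors $(u_{ij})_{j\le i}$ changes $U$ by rank at most two, and so $\mathcal N(x)$ by at most two. By the bounded differences inequality, $|\mathcal N(x)-\mathbb E\mathcal N(x)|>\sqrt{8n\log n}$ has probability at most $2n^{-4}$. The same holds for $\mathcal N(x-)$. Apply both bounds at the points $\inf\{x:\mathbb E\mathcal N(x)\ge j\}$, $1\le j<n$. By monotonicity,
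$$\mathbb P\Big(\sup_x|\mathcal N(x)-\mathbb E\mathcal N(x)|>1+\sqrt{8n\log n}\Big)\le4n^{-3}.\tag{4.1}$$
Together with (3.3), this proves the theorem. ∎

Now let $G$ be homogeneous and $A$ ancestral. Working from the leaves to the roots, define on $\Omega_{y_0}$
$$F_v=\begin{cases}z+\mathbb E\operatorname{tr}(U_{T_v}-z)^{-1}&(v\notin A),\\[2pt] Q\Big(z+\sum_{u\text{ child of }v}(F_u-z)\Big)&(v\in A),\end{cases}\qquad S^A=\frac1n\sum_{v\text{ root}}(F_v-z).\tag{4.2}$$

**Theorem 4.2.** *For a sufficiently large $y_0$, the recursion (4.2) is well defined, and $S^V=S_G$. For every ancestral set $A$ and every $\eta\ge2y_0$,*
$$|\mathbb ES_U(\mathrm i\eta)-S^A(\mathrm i\eta)|\le C\eta^{-2}\,\mathcal E(A).$$

**Remark 4.3.** For $A=\{v:n_v>L\}$, the recursion uses only random matrices of size at most $L$, and $\mathcal E(A)\le CL^{-1/2}\log(1+L)$ uniformly in $G$. A Stieltjes transform is determined by its values on a half-line. With (4.1), letting $L\to\infty$ therefore determines all vague limits of the *unscaled* spectrum.

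For $A=V$, the two operations in (4.2) act on reciprocal Cauchy transforms as Boolean convolution and as free convolution with a semicircle law. See Jekel, Oussi and Wysoczański (2024) for limit theorems on such mixtures.

*Proof of Theorem 4.2.* For $B\subset V$, put $g_B=\mathbb E\operatorname{tr}(U_B-z)^{-1}$. Let $\Sigma_B$ be the sum of the solution of (2.1) for the induced graph. By (2.2) and (3.2), on $\Omega_{y_0}$,
$$\operatorname{Im}g_B-|\operatorname{Re}g_B|\ge(y_0/\eta-2C/\eta^2)\operatorname{Im}\Sigma_B\ge0$$
if $y_0$ is large. Thus $g_B$ takes values in $\Gamma$. The property $F-z\in\Gamma$ is preserved by the sums in (4.2). It is also preserved by $Q$, because $QF-z=(F(\omega)-\omega)+(\omega-z)$. So the recursion is well defined.

Fix $v$ and let $B=T_v\setminus\{v\}$. Let $m_i^B$ solve (2.1) on $B$, and let $\omega$ be the fixed point for $F=z+\Sigma_B$. Then $m_v=\omega-z$ and $m_i=m_i^B(\omega)$ solve (2.1) on $T_v$. Hence $z+\Sigma_{T_v}=Q(z+\Sigma_B)$. Since $\Sigma_B$ is additive over components, $S^V=S_G$.

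For the error bound, put $b=\eta+\operatorname{Im}\Sigma_B$. Each $-1/m_i^B$ lies in $\Gamma$ and has imaginary part at most $b$. So $\operatorname{Im}m_i^B\ge1/(2b)$, which gives $b^2\ge n_v/2$. By (3.2),
$$|z+g_B|\ge b/2\ge\sqrt{n_v}/3\qquad\text{on }\Omega_{y_0}.\tag{4.3}$$

Let $x=(u_{vi})_{i\in B}$, $R=(U_B-z)^{-1}$ and $W=z-u_{vv}+{}^txRx$. The vertex $v$ is adjacent to all of $B$, so $\mathbb EW=z+g_B$. Since $\det(U_{T_v}-z)=-W\det(U_B-z)$, we have $g_{T_v}=g_B-\mathbb E(W'/W)$. By (2.3) and (3.2),
$$\operatorname{Var}W\le M+C\,\mathbb E\|R\|_{HS}^2+\operatorname{Var}\operatorname{tr}R\le C|z+g_B|/\eta.$$
Lemma 3.3(ii) and (4.3) give, on $\Omega_y$ for any $y\ge y_0$,
$$\|z+g_{T_v}-Q(z+g_B)\|\le\frac{C\log(1+n_v)}{y\sqrt{n_v}}.$$

The matrix $U_B$ is block diagonal over the children of $v$. By Lemma 3.3(i), for $v\in A$ the error $\|z+g_{T_v}-F_v\|$ is at most the last bound plus the errors of the children. For $v\notin A$ it is zero. Summing gives $\|\mathbb ES_U-S^A\|\le C\mathcal E(A)/y$. Apply (3.11) with $y=\eta/2$. ∎

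In the daisy corollaries, the entries of each kind are i.i.d., with laws independent of $n$. The petal size $d$ is either fixed, or satisfies $d\to\infty$ and $d=o(n)$. We write $\mathcal R_\rho$ for the $R$-transform, which determines $\rho$ (Bercovici and Voiculescu, 1993).

**Corollary 4.4.** *Let $U$ be a Wigner matrix on $D(a,b,d)$.*

(i) *Suppose $a/n\to c\in(0,\frac12)$. Let $\rho$ be the limiting mean eigenvalue distribution of one petal block divided by $\sqrt d$. Then almost surely $\mu_{U/\sqrt d}$ converges vaguely to $(1-2c)\tilde\rho$, where $\tilde\rho$ is the probability measure with*
$$\mathcal R_{\tilde\rho}(u)=\mathcal R_\rho\Big(\frac{1-2c}{1-c}\,u\Big).$$

(ii) *Suppose $d=1$ and $a=b=n/2$. If $x\to\infty$ and $x=o(\sqrt n)$, then in probability*
$$\frac{\#\{\text{eigenvalues of }U\text{ in }[-x,x]\}}{(nx/2)^{2/3}}\longrightarrow\frac{3\sqrt3}{2\pi}.$$

**Remark 4.5.** The law $\tilde\rho$ is a free compression of $\rho$ (Nica and Speicher, 1996), and it accounts for the whole atom in [NG, Theorem 3.1]. For $d\to\infty$ it is the semicircle law of variance $(1-2c)/(1-c)$. For $d=1$, $\rho$ is the law of a diagonal entry, so the scale of order one is not universal.

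Part (ii) corresponds to a density of order $|x|^{-1/3}$. This agrees with the density formula of [NG] and with Krüger and Renfrew (2021). The exponent $-1/2$ mentioned in the proof in [NG] should read $-1/3$.

*Proof of Corollary 4.4.* (i) Let $A$ be the center and $B$ the union of the petals. Then $\mathcal E(A)\to0$. By (3.9), the value $F=z+nS^A(z)$ stays constant through the $a$ successive changes of argument. Hence
$$F=\omega+g_B(\omega),\qquad\omega=z-a/F.\tag{4.4}$$

Take a subsequential vague limit of $\mathbb E\mu_{U/\sqrt d}$, with mass $\lambda$ and Stieltjes transform $S$. Interlacing with $U_B$ gives $\lambda\ge1-2c>0$. Put $z=\sqrt d\,\zeta$ with $\zeta\in\mathrm i[2y_0,\infty)$. By Theorem 4.2, $\sqrt d\,F/n\to S(\zeta)$, so (4.4) yields
$$S(\zeta)=(1-c)\,S_\rho\big(\zeta-c/S(\zeta)\big).$$
Letting $\zeta\to\mathrm i\infty$ gives $\lambda=(1-c)/(1+c/\lambda)$, that is, $\lambda=1-2c$. Write the limit as $\lambda\tilde\rho$, and put $u=-S/\lambda$ and $\tau=\lambda/(1-c)$. Inverting near infinity gives
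$$\frac1u+\mathcal R_{\tilde\rho}(u)+\frac c{\lambda u}=\frac1{\tau u}+\mathcal R_\rho(\tau u).$$
The poles cancel, which identifies the limit. Almost sure convergence follows from (4.1).

(ii) At $z=\mathrm i\eta$, write the solution of (2.1) as $\mathrm iv$ in the center and $\mathrm iu$ on the petals. Then
$$1=\eta u+u^2+auv=\eta v+av^2+auv.$$
Let $\eta\to\infty$ with $\eta=o(\sqrt a)$. Since $u\le1/\eta$, we have $\eta u\sim\eta v+av^2$. Multiplying by $v$ and using $auv\le1$ gives $v^3=O(\eta/a^2)$. Hence $av^2\to0$ and $\eta v\to0$, so $auv\to1$ and $v/u\to0$. Thus $\eta u\sim av^2\sim1/(au^2)$, and
$$n\operatorname{Im}S_G(\mathrm i\eta)=a(u+v)\sim a^{2/3}\eta^{-1/3}.$$

Let $\lambda_j$ be the eigenvalues of $U$, and $\pi_n=(ax)^{-2/3}\sum_j\delta_{\lambda_j^2/x^2}$. The mean and variance bounds of Theorem 4.1 at $\eta=x\sqrt\sigma$ give, for each $\sigma>0$,
$$\int\frac{\pi_n(dt)}{t+\sigma}\longrightarrow\sigma^{-2/3}=\frac{\sqrt3}{2\pi}\int_0^\infty\frac{t^{-2/3}\,dt}{t+\sigma}$$
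in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\sigma$. The continuity theorem for Stieltjes transforms then gives $\pi_n[0,1]\to3\sqrt3/(2\pi)$. ∎

## 5. Wishart Ensembles of graphical models

### 5.1. Arbitrary graphs

Consider $H=\begin{pmatrix}0&\xi\\{}^t\xi&0\end{pmatrix}$, with $s_{ij}=\mathbb Eh_{ij}^2$ and $J$ the set of rows of $\xi$. Let $\nu$ be the image under $x\mapsto x^2$ of the measure $\mu'$ of Theorem 3.1. For $t>0$, substitute $z=\mathrm i\sqrt t$, $m_i=zr_i$ and $m_\ell=-1/(zu_\ell)$ in (2.1). This shows that $S_\nu(-t)=\frac1n\sum_ir_i$, where $(r_i)$ is the unique positive solution of
$$\frac1{r_i}=t+\sum_{\ell:\,i\in V_\ell}\frac1{u_\ell},\qquad u_\ell=1+\sum_{j\in V_\ell}r_j.\tag{5.1}$$
Multiplying by $r_i$ and summing over $i$ gives
$$w:=t+\sum_\ell\frac1{u_\ell}=t+N-n+t\sum_ir_i.\tag{5.2}$$

**Theorem 5.1.** *Let $X$ be a Wishart matrix on any graph with $n\ge2$ vertices, built from any $N$ cliques. For $\eta\ge\eta_0$,*
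$$|z\,\mathbb ES_X(z^2)-zS_\nu(z^2)|\le C\eta^{-2}\operatorname{Im}\big(zS_\nu(z^2)\big).$$
*In particular, $|\mathbb ES_X(-t)/S_\nu(-t)-1|\le C/t$ for $t\ge\eta_0^2$. With probability at least $1-4n^{-3}$, simultaneously for all $x>0$,*
$$|\mu_X[0,x]-\nu[0,x]|\le C\Big(\sqrt{\frac{n+N}{nx}}+\sqrt{\frac{\log n}n}\Big).$$

*Proof.* Here $g=nzS_X(z^2)$, and the measures $\mu,\mu'$ are symmetric. Apply (3.2), and (3.3) at $\sqrt x$. Changing one row of $\xi$ changes $X$ by rank at most two, so (4.1) also holds for $X$. ∎

### 5.2. Homogeneous graphs

Let $G$ be homogeneous, with multiplicities $(k_v)$. For a union $B$ of subtrees $T_v$, let $\xi_B$ consist of the rows in $B$ and the $N_B$ columns attached to $B$. Then $X_B=\xi_B{}^t\xi_B$. Put
$$\Phi_B(t)=1+\mathbb E\operatorname{tr}({}^t\xi_B\xi_B+t)^{-1}=1+\frac{N_B-|B|}t+\mathbb E\operatorname{tr}(X_B+t)^{-1}.$$
Let $A$ be ancestral and $t>y_0$. For $v\notin A$, set $\Phi_v=\Phi_{T_v}$. For $v\in A$, let $\Phi_v(t)$ be the positive solution of
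$$\Phi_v(t)=\Psi_v\Big(t+\frac1{\Phi_v(t)}\Big),\qquad\Psi_v(t)=1+\frac{k_v}t+\sum_{u\text{ child of }v}(\Phi_u(t)-1).\tag{5.3}$$
Finally, put $\Phi^A=1+\sum_{v\text{ root}}(\Phi_v-1)$.

**Theorem 5.2.** *For a sufficiently large $y_0$, each equation (5.3) has a unique positive solution, and*
$$\Phi^V(t)=1+(N-n)/t+nS_\nu(-t).$$
*If all $k_v\ge1$, then for every ancestral set $A$ and every $t\ge2y_0$,*
$$\Big|\mathbb ES_X(-t)-\frac1n\Big(\Phi^A(t)-1-\frac{N-n}t\Big)\Big|\le Ct^{-3/2}\,\mathcal E(A).$$

*Proof.* Allow complex $t$ with $z=\mathrm it\in\Omega_y$, $y\ge y_0$. Then $|\arg t|<\pi/4$ and $\eta=\operatorname{Re}t$. To a function $\Phi$ associate $F(z)=\mathrm i\Phi(t)$. Since $\mathrm i/(x+t)\in\Gamma$ for $x\ge0$, the functions $\Phi_B$ give $F-\mathrm i\in\Gamma$. This property is preserved by the sums in (5.3) and by $Q$. The first equation in (5.3) is exactly (3.9). Its solution is therefore unique, and by conjugation it is positive for real $t$.

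Fix $v$ and put $B=T_v\setminus\{v\}$. For $A=V$, we show by induction that $t\Phi_v(t)$ is the number $w$ of (5.2) for $T_v$. Let $r_i^B$ solve (5.1) on $B$. Set
$$r_v=\frac1{t\Phi_v(t)},\qquad u=1+r_v,\qquad r_i=u\,r_i^B(tu).$$
Each $u_\ell$ of $B$ is multiplied by $u$, and the $k_v$ new columns have $u_\ell=u$. So (5.1) holds for $i\in B$. By the induction hypothesis, $t+\sum_\ell1/u_\ell=t\Psi_v(tu)=t\Phi_v(t)$. This is the equation at $v$, and it proves the formula for $\Phi^V$.

Now let all $k_v\ge1$. Let $x$ be row $v$ of $\xi_{T_v}$, and put
$$R=\big(({}^t\xi_B\xi_B\oplus0_{k_v})+t\big)^{-1},\qquad W(z)=\mathrm i(1+{}^txRx).$$
Then $\operatorname{Im}W\ge1$ on $\mathbb C^+$, and $F:=\mathbb EW=\mathrm i(\Phi_B+k_v/t)$. The determinant formula for a rank one perturbation gives $\mathrm i\Phi_{T_v}=F-\mathbb E(W'/W)$.

We have $\mathbb E\|R\|_{HS}^2\le|F|/\eta$. Theorem 3.1 at the point $\mathrm i\sqrt t$, together with $N_B\ge|B|$, gives
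$$\operatorname{Var}\operatorname{tr}R\le C|t|^{-2}\,|\mathbb E\operatorname{tr}(X_B+t)^{-1}|\le C|F|/\eta.$$
Thus $\operatorname{Var}W\le C|F|/\eta$.

To bound $F$ from below, first take $t$ real and use (5.1) and (5.2) on $B$. We have $r_i\ge1/w$ and $w\ge t+t\sum_ir_i$, so $w^2\ge tn_v$. By (3.2), $\Phi_B(t)\ge w/(2t)\ge\frac12\sqrt{n_v/t}$. For complex $t$, use $\operatorname{Re}(\lambda+t)^{-1}\ge(\lambda+|t|)^{-1}/\sqrt2$ for $\lambda\ge0$. This gives
$$|F|\ge\max\big(1,\ C^{-1}\sqrt{n_v/\eta}\,\big)\quad\text{on }\Omega_y.$$

By Lemma 3.3(ii), the error made at $v$ is at most $C\log(1+n_v)/\sqrt{yn_v}$. By Lemma 3.3(i) these errors add up, as in the proof of Theorem 4.2. Apply (3.11) with $y=t/2$. ∎

### 5.3. Applications to daisy graphs

On $D(a,b,d)$, take fixed multiplicities $\alpha\ge1$ in the center and $\theta\ge1$ on the petals. As in [NG], put $\kappa=1/(1-\alpha)$ and $\exp_\kappa(x)=(1+x/\kappa)^\kappa$, which means $e^x$ if $\alpha=1$.

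Let $\rho$ be the limiting mean eigenvalue distribution of one petal block of $X/d$. For $d=1$, it is the law of a sum of $\theta$ independent squared entries. For $d\to\infty$, it exists by [NG, Section 4.3] and has the Lambert–Tsallis transform $T_{1/(1-\theta),\,1-\theta}$. Put
$$\phi(\sigma)=\int\frac\sigma{x+\sigma}\,\rho(dx),\qquad\chi(\sigma)=(\alpha-1)c+(1-c)\big(\theta-1+\phi(\sigma)\big).$$

**Corollary 5.3.** *Suppose $a/n\to c\in(0,1)$. Then almost surely $\mu_{X/d}$ converges vaguely to $(1-c)\tilde\rho$, where $\tilde\rho$ is the probability measure determined by*
$$\int\frac s{x+s}\,\tilde\rho(dx)=\phi(\sigma),\qquad s=\frac\sigma{\exp_\kappa\big(c/\chi(\sigma)\big)}\qquad(\sigma>0).\tag{5.4}$$

*Proof.* Let $A=\{v_0,\dots,v_{a-1}\}$ be the center, listed from the root, and $B$ the union of the petals. Fix $s\ge2y_0$ and put $t_0=ds$. Define
$$w_j=t_j\Phi_{v_j}(t_j),\qquad t_{j+1}=t_j(1+1/w_j)\quad(j<a),\qquad w_a=t_a\Phi_B(t_a).$$
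By (5.3),
$$w_{j+1}=w_j+1-\alpha,\qquad w_a=t_a+(n-a)\big(\theta-1+\phi_n(t_a/d)\big),\tag{5.5}$$
where $\phi_n$ is defined like $\phi$ from the mean law of a petal block. The functions $\phi_n$ are non-decreasing and converge to $\phi$ locally uniformly.

We have $w_j\ge w_a\ge(n-a)\phi_n(s)$, so $t_a/d=s\prod_{j<a}(1+1/w_j)$ is bounded. Let $\sigma$ be a subsequential limit. Along that subsequence $w_0/n\to\chi(\sigma)$, and Riemann sums give
$$\log\frac\sigma s=\int_0^c\frac{du}{\chi(\sigma)+(1-\alpha)u}=\log\exp_\kappa\frac c{\chi(\sigma)}.$$
Since $\chi$ is non-decreasing, the expression for $s$ in (5.4) is strictly increasing in $\sigma$. So $\sigma$ is unique. Theorem 5.2 and $\mathcal E(A)\to0$ yield
$$t_0\,\mathbb ES_X(-t_0)=\frac{w_0-t_0-(N-n)}n+o(1)\longrightarrow(1-c)\phi(\sigma).$$
This identifies the vague limit of $\mathbb E\mu_{X/d}$. Letting $s\to\infty$ shows that its mass is $1-c$. Identity (5.4) extends from large $\sigma$ to all $\sigma>0$ by analyticity, and (4.1) gives almost sure convergence. ∎

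**Remark 5.4.** The equations of [NG] are the macroscopic limits of the same recursions. At $z=\sqrt n\,\zeta$, (4.4) becomes
$$S=-\frac c{\zeta+S}-\frac{1-c}{\zeta-c/(\zeta+S)},$$
which is their cubic equation. At $t_0=ns$, with $W=\lim cn/w_0$, (5.5) becomes
$$\frac{W\exp_\kappa(W)}{1+\gamma W}=\frac cs,\qquad\gamma=1-\alpha-\frac{\theta(1-c)}c,$$
which defines their Lambert–Tsallis function. Thus the Tsallis exponential governs both the $cn$ eigenvalues of order $n$ and the $(1-c)n$ eigenvalues of order $d$.

## References

- Ajanki, O., Erdős, L., Krüger, T. (2017). Universality for general Wigner-type matrices. *Probab. Theory Related Fields* 169.
- Ajanki, O., Erdős, L., Krüger, T. (2019). Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261.
- Alt, J., Erdős, L., Krüger, T. (2017). Local law for random Gram matrices. *Electron. J. Probab.* 22.
- Bandeira, A., Boedihardjo, M., van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.
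- Bercovici, H., Voiculescu, D. (1993). Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42.
- Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46.
- Bisi, E., Cunden, F. D. (2024). λ-shaped random matrices, λ-plane trees, and λ-Dyck paths. arXiv:2403.07418.
- Bisi, E., Cunden, F. D., Hartarsky, I., Wagner, S. (2026). Can one hear the shape of a random matrix? arXiv:2612.34713.
- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Cheng, C., Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.
- Graczyk, P., Ishi, H. (2014). Riesz measures and Wishart laws associated to quadratic maps. *J. Math. Soc. Japan* 66.
- Hachem, W., Loubaton, P., Najim, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17.
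- Helton, J. W., Rashid Far, R., Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*
- Huang, K. H., Ye, H., Laha, S., Austern, M. (2026). The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041.
- Jekel, D., Oussi, L., Wysoczański, J. (2024). General limit theorems for mixtures of free, monotone, and boolean independence. arXiv:2407.02276.
- Knowles, A., Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
- Krüger, T., Renfrew, D. (2021). Singularity degree of structured random matrices. arXiv:2108.08811.
- Letac, G., Massam, H. (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* 35.
- Marchenko, V. A., Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72.
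- [NG] Nakashima, H., Graczyk, P. (2020). Wigner and Wishart Ensembles for graphical models. arXiv:2008.10446.
- Nica, A., Speicher, R. (1996). On the multiplication of free N-tuples of noncommutative random variables. *Amer. J. Math.* 118.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. *J. Math. Phys. Anal. Geom.* 7.
- Zhu, Y. (2020). A graphon approach to limiting spectral distributions of Wigner-type matrices. *Random Structures Algorithms* 56.
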